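\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{colonequals}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\sI}{\mathcal{I}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Zh}{\widehat{Z}}
\newcommand{\Gb}{\overline{G}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\adj}{adj}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
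\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Gurau's resolvent trace is a finite-to-one invariant of nonsingular symmetric tensors and a complete invariant of those with simple spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gurau (2020) attached a resolvent trace to each real symmetric tensor, and Jerdee, Kunisky, and Moore (2026) showed that its coefficients need not be the moments of a probability measure.
We show that it nevertheless identifies individual tensors much as the spectrum identifies a matrix.
Fix an order $p \geq 3$ and a dimension $N \geq 2$, and call a tensor nonsingular if its form has no nonzero complex critical point.
Nonsingular tensors with the same resolvent trace have the same set of complex eigenvalues and fall into finitely many orbits of the orthogonal group, however degenerate their spectra are.
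A tensor with the largest possible number of distinct nonzero eigenvalues is determined by its resolvent trace, up to an orthogonal transformation, among all tensors of its order and dimension.
The first $2(p-1)^{3N}$ coefficients suffice for these statements, and each statement fails in general if its hypothesis is dropped.
We also represent the resolvent trace of a nonsingular tensor by a signed measure on the real line together with finitely many non-real atoms, and show that such atoms do occur for cubic tensors of large dimension.
\end{abstract}

\section{Introduction}

For a real symmetric $N \times N$ matrix $X$, the resolvent trace $\frac{1}{N}\Tr(zI_N - X)^{-1}$ has three basic properties.
It is the Stieltjes transform of a probability measure, it determines the eigenvalues of $X$, and, by the spectral theorem, it determines $X$ up to an orthogonal change of basis.

Gurau \cite{Gur20} defined a resolvent trace $R_T(z)$ for symmetric tensors $T \in \Sym^p(\RR^N)$ of any order $p$.
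It has a formal expansion
\begin{equation}
\label{eq:RT}
R_T(z) = \sum_{k \geq 0} z^{-k-1}\frac{1}{N}\sI_k(T),
\end{equation}
where $\sI_k$ is an $O(N)$-invariant polynomial of degree $k$ that equals $\Tr(T^k)$ when $p = 2$.
For large Wigner tensors these coefficients converge to the moments of a generalized semicircle law \cite{Gur20,Bon24}.
For individual tensors, Jerdee, Kunisky, and Moore \cite{JKM26} identified them as rescaled cumulants,
\begin{equation}
\label{eq:cumulant}
\sI_k(T) = \frac{\kappa_k(\langle T, g^{\otimes p}\rangle)}{p^{k-1}(k-1)!} \quad \text{for } k \geq 1 \text{ and } g \sim \sN(0, I_N),
\end{equation}
and used this to build a tensor with $\sI_4(T) < 0$.
So the first of the three properties is lost, and it becomes unclear what $R_T$ says about a single tensor.

We study the other two properties.
There is reason to doubt these as well.
The invariants of a tensor are spanned by tensor networks indexed by all $p$-regular multigraphs, and $R_T$ retains only one linear combination in each degree.
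By \eqref{eq:cumulant}, it depends only on the law of one real random variable.

To state the results, write $Tx^{p-1}$ for the contraction of $T$ with $p - 1$ copies of $x \in \CC^N$, and $x \cdot y = \sum_a x_ay_a$.
An \emph{eigenvalue} of $T$ is a number $\lambda \in \CC$ such that $Tv^{p-1} = \lambda v$ for some $v \in \CC^N$ with $v \cdot v = 1$.
These are the E-eigenvalues of Qi \cite{Qi05}.
Counting $\pm\lambda$ once when $p$ is odd, there are at most $((p-1)^N - 1)/(p-2)$ of them \cite[Theorem 5.5]{CS13}.
We say that $T$ has \emph{simple spectrum} if it has this many distinct nonzero eigenvalues, and that $T$ is \emph{nonsingular} if $Tx^{p-1} \neq 0$ for all nonzero $x \in \CC^N$.
Simple spectrum implies nonsingularity and holds outside a proper algebraic subset (Proposition~\ref{prop:simple}).
A nonsingular tensor, on the other hand, may have many symmetries, repeated eigenvalues, and degenerate eigenvectors.

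\begin{theorem}
\label{thm:main}
Let $p \geq 3$, $N \geq 2$, and $K \colonequals 2(p-1)^{3N}$.
Call $T, T' \in \Sym^p(\RR^N)$ \emph{cospectral} if $\sI_k(T) = \sI_k(T')$ for $1 \leq k \leq K$.
\begin{enumerate}[label=(\alph*)]
\item Any two nonsingular cospectral tensors have the same set of eigenvalues.
\item The nonsingular tensors cospectral with a given tensor form finitely many $O(N)$-orbits, at most $K^{\binom{N+p-1}{p}}$.
\item If $T$ has simple spectrum, then every tensor cospectral with $T$ lies in the $O(N)$-orbit of $T$.
\end{enumerate}
\end{theorem}
\noindent
Proposition~\ref{prop:eigenvalues} gives the rule behind part (a): after a change of variable, the eigenvalues are the characteristic roots of the differential equations satisfied by Gurau's partition function.
Part (c) makes no assumption on the second tensor.
It applies almost surely to any random tensor with a density, in every dimension, and it shows that the $\sI_k$ generate the field of rational invariants.

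\begin{corollary}
\label{cor:field}
For $p \geq 3$ and $N \geq 2$, every $O(N)$-invariant polynomial on $\Sym^p(\RR^N)$, and in particular every tensor network, is a rational function of $\sI_1, \dots, \sI_K$.
\end{corollary}

None of the hypotheses of Theorem~\ref{thm:main} can simply be removed, even if all the coefficients agree.

\begin{proposition}
\label{prop:sharp}
Each of the following collections can be chosen to have a single resolvent trace:
\begin{enumerate}[label=(\alph*)]
\item two tensors in $\Sym^6(\RR^3)$ with different sets of nonzero eigenvalues;
\item a continuum of orthogonally inequivalent tensors, for any $p \geq 3$ and $N \geq 5$;
\item $2^{\lfloor N/2 \rfloor}$ orthogonally inequivalent nonsingular tensors, for any $p \geq 3$ and $N \geq 2$.
\end{enumerate}
\end{proposition}

We also determine what remains of the first property.
Following a suggestion of Gurau, \cite{JKM26} propose investigating signed spectral densities.
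Every real sequence is the moment sequence of some signed measure, so we ask for a measure representing the function $R_T$ itself.

\begin{theorem}
\label{thm:signed}
Let $p \geq 3$ and let $T \in \Sym^p(\RR^N)$ be nonsingular.
There is a unique finite signed measure $\gamma_T$, carried by the union of $\RR$ and a finite subset of $\CC$, such that $R_T(z) = \int (z - \zeta)^{-1}d\gamma_T(\zeta)$ off this union.
It is the sum of a density on $\RR$ and finitely many negative atoms, and $\int \zeta^k\,d\gamma_T(\zeta) = \frac{1}{N}\sI_k(T)$ for all $k \geq 0$.
For $p = 3$ and all large $N$, there is a nonempty open set of $T$ for which $\gamma_T$ has non-real atoms, so that $R_T$ is not the Stieltjes transform of any signed measure on $\RR$.
\end{theorem}

The question of whether a Gaussian polynomial is determined by its law goes back at least to Gr\"unbaum \cite{Gru75}, who found inequivalent cubics in two variables with the same law.
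The positive results closest to ours use more data than one scalar law.
Chen, Li, Li, and Zhang \cite{CLLZ22} recover smoothed quadratic or low-rank polynomial maps from the joint law of many output coordinates, and Assaad \cite{Ass26} recovers an arbitrary polynomial from its mixed moments at several correlated Gaussian vectors.
As for eigenvalues, \cite{Gur20} relates the real ones to the jump of the partition function across $\RR$, and \cite{Bon24} asks how they are related to the limiting law.
Azmoodeh, Gasbarra, and Gaunt \cite{AGG19} show that the leading coefficient of a Stein operator for a univariate Gaussian polynomial vanishes at the critical values, a one-variable relative of Proposition~\ref{prop:eigenvalues}.

Our proof follows the pattern of Torelli theorems, which recover a variety or a singularity from its periods \cite{Don83,CG90,Her02}.
We work with polynomials modulo Gaussian integration by parts, which form the Brieskorn lattice of Gurau's action \cite{Bri70,Sab06}.
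The main point is that the constant polynomial generates an irreducible part of this module.
Consequently, a differential equation that holds for the perturbative expansion around the origin must hold at every complex critical point.
When the spectrum is simple, the equation also remembers the degrees of polynomials, and this recovers the eigenvectors.

\begin{remark}
We have not optimized $K$, and we claim no efficient algorithm.
We also leave open the classification of the nonsingular tensors that have an inequivalent cospectral partner.
\end{remark}

\section{Background}

We prove Theorem~\ref{thm:main} for complex tensors and the group $O(N, \CC)$.
This implies the real statement, because invariant polynomials separate the orbits of the compact group $O(N)$ and are also invariant under $O(N, \CC)$.
Throughout, $p \geq 3$ and
\[
f(x) \colonequals \langle T, x^{\otimes p}\rangle, \quad q(x) \colonequals x \cdot x, \quad W \colonequals \frac{q}{2} - \frac{f}{p}, \quad \alpha \colonequals \frac{p-2}{2p}, \quad n \colonequals (p-1)^N.
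\]
In particular $K = 2n^3$.
Primes denote the corresponding objects for a second tensor $T'$.

\subsection{The partition function}

For real $T$ and imaginary $z$, Gurau's partition function and resolvent trace satisfy
\begin{equation}
\label{eq:Z}
Z_T(z) = \EE \exp\left(\frac{f(g)}{pz}\right), \qquad R_T(z) = \frac{1}{z} - \frac{p}{N}\frac{d}{dz}\log Z_T(z),
\end{equation}
and they are continued from there to the two half-planes \cite{Gur20,JKM26}.
Until Section~\ref{sec:signed} we need only the formal expansion of $Z_T$.
We write it in the variable $s = z^{-2/(p-2)}$, using \eqref{eq:cumulant}:
\[
\Zh_T(s) \colonequals \sum_{k \geq 0} \frac{\EE f(g)^k}{k!\,p^k}s^{k(p-2)/2} = \exp\Bigg(\sum_{k \geq 1}\frac{\sI_k(T)}{pk}s^{k(p-2)/2}\Bigg).
\]
Terms with $kp$ odd vanish, so this is a power series in $s$.
Writing $\ord$ for the order of vanishing at $s = 0$, we have
\begin{equation}
\label{eq:agree}
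\ord(\Zh_T - \Zh_{T'}) > n^3 \quad \text{if } T \text{ and } T' \text{ are cospectral.}
\end{equation}

\subsection{Polynomials modulo integration by parts}

In this subsection $T$ has entries in a field $\FF \supseteq \CC$ and is nonsingular over the algebraic closure of $\FF$.
Then $\partial_1 f, \dots, \partial_N f$ is a regular sequence, which has two standard consequences.
First, $\FF[x]/(\nabla f)$ has Hilbert series $(1 + t + \dots + t^{p-2})^N$.
We fix monomials $b_1 = 1, b_2, \dots, b_n$ forming a basis of it, of degrees $0 = d_1 < d_2 \leq \dots \leq d_n$ that do not depend on $T$.
Second, for a vector $u$ of forms of degree $e$,
\begin{equation}
\label{eq:koszul}
u \cdot \nabla f = 0 \implies u = A\nabla f \text{ for a skew-symmetric matrix } A \text{ of forms of degree } e - p + 1.
\end{equation}
In particular $u = 0$ if $e < p - 1$.
Taking $u$ linear shows that the $O(N, \CC)$-orbit of every nonsingular complex tensor has dimension $\binom{N}{2}$.

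\begin{definition}[Brieskorn lattice]
On $\FF[s, x]$, define the operators
\[ D_a \colonequals s\partial_a - \partial_aW, \qquad \theta \colonequals s^2\partial_s + W - \frac{Ns}{2}. \]
Set $G \colonequals \FF[s, x] / \sum_a D_a\FF[s, x]$ and $\Gb \colonequals \FF(s) \otimes_{\FF[s]} G$.
We give each $x_a$ \emph{weight} $1$ and $s$ weight $p$.
\end{definition}
\noindent
The $D_a$ commute with each other and $[\theta, D_a] = sD_a$, so $\theta$ acts on $G$.
It acts as multiplication by $W$ on $G/sG = \FF[x]/(\nabla W)$, and it raises weights by at most $p$.

\begin{proposition}
\label{prop:basis}
The $b_j$ are a basis of $G$ over $\FF[s]$, and the class of a polynomial of weight at most $w$ is $\sum_j c_j(s)b_j$ with $p\deg c_j + d_j \leq w$.
The ideal $(\nabla W) \subset \FF[x]$ contains no nonzero form of degree less than $p$.
Every form of degree $p$ in it equals $(Ax) \cdot \nabla f$ for a constant skew-symmetric $A$.
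\end{proposition}
\begin{proof}
A form in $x$ is a combination of the $b_j$ of its degree plus a term $u \cdot \nabla f / p$ with $u$ homogeneous.
In $G$ this term equals $u \cdot x - s\sum_a \partial_au_a$, which has smaller degree in $x$ and no larger weight.
By induction the $b_j$ span $G$, with the stated bound.

Suppose that $\sum_j c_j(s)b_j = \sum_a D_au_a$, with $u$ of the least possible degree $e$ in $x$, and that $u \neq 0$.
Let $\bar u$ be the part of $u$ of degree $e$.
Comparing terms of degree $e + p - 1$ shows that $\bar u \cdot \nabla f$ is a combination of the $b_j$, so it is zero.
By \eqref{eq:koszul}, $\bar u = A\nabla f / p$ with $A$ skew-symmetric.
Replacing $u_a$ by $u_a - \sum_b D_bA_{ab}$ preserves $\sum_a D_au_a$ and lowers $e$, a contradiction.
So $u = 0$ and all $c_j = 0$.

The same descent with $s = 0$ writes a form $h \in (\nabla W)$ as $u \cdot (x - \nabla f/p)$ with $\deg u \leq \deg h - p + 1$.
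If $h \neq 0$ and $\deg h \leq p$, then $\deg h \geq p - 1 \geq 2$ and $u = u_0 + Ax$.
The linear terms give $u_0 = 0$.
Hence $\deg h = p$, and the quadratic terms give $x \cdot Ax = 0$.
\end{proof}

The link with the partition function is the $\FF[s]$-linear map $\sE: \FF[s, x] \to \FF[[s]]$ given by
\[ \sE(h) \colonequals \EE\left[h(s, \sqrt{s}\,g)\exp\left(\frac{f(\sqrt{s}\,g)}{ps}\right)\right], \]
where the expectation is taken term by term.
Gaussian integration by parts gives $\sE(D_ah) = 0$, so $\sE$ is defined on $G$.
Differentiation gives $s^2\partial_s\sE(h) = \sE(s^2\partial_sh + \frac{s}{2}x \cdot \nabla h + \alpha fh)$, and the last argument equals $\theta h + \frac{1}{2}\sum_a D_a(x_ah)$.
Therefore
\begin{equation}
\label{eq:E}
\sE(1) = \Zh_T, \qquad \sE(\theta\xi) = s^2\partial_s\sE(\xi) \text{ for } \xi \in G.
\end{equation}

The next proposition says that $\theta$ remembers the degrees of polynomials.

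\begin{proposition}
\label{prop:weights}
Let $T$ and $T'$ be nonsingular, and let $\Psi: \Gb' \to \Gb$ be $\FF(s)$-linear with $\Psi\theta' = \theta\Psi$.
Suppose that its matrix in the monomial bases has no pole at $s = 0$.
Then the entries are polynomials with $p\deg\Psi_{ij} + d_i \leq d_j$.
In particular $\Psi(1) \in \FF \cdot 1$.
\end{proposition}
\begin{proof}
We have $\sum_a D_a(x_ab_j) = s(N + d_j)b_j - p(W - \alpha q)b_j$.
So the matrix of $\theta$ is
\begin{equation}
\label{eq:Theta}
\Theta = s\,\mathrm{diag}\left(\frac{N + d_j}{p} - \frac{N}{2}\right) + \alpha Q,
\end{equation}
where $qb_j = \sum_i Q_{ij}b_i$ in $G$, and $p\deg Q_{ij} + d_i \leq d_j + 2$ by Proposition~\ref{prop:basis}.
The hypothesis reads $s^2\partial_s\Psi + \Theta\Psi = \Psi\Theta'$.
At a nonzero pole of $\Psi$, the first term would have a pole of higher order than the others.
Hence $\Psi$ is polynomial.

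Suppose $\Psi \neq 0$.
Let $\eta$ be the maximum of $p\deg\Psi_{ij} + d_i - d_j$, attained at an entry with leading term $cs^e$.
For this entry,
\[ s^2\partial_s\Psi_{ij} + \frac{d_i - d_j}{p}s\Psi_{ij} = \alpha(\Psi Q' - Q\Psi)_{ij}. \]
The right side has degree at most $e + 2/p < e + 1$.
The coefficient of $s^{e+1}$ on the left is $c\eta/p$, so $\eta = 0$.
\end{proof}

\subsection{Eigenvalues and critical values}

For a complex tensor $T$, let $\sC \colonequals \{c \in \CC^N: Tc^{p-1} = c\}$ be the set of critical points of $W$, and let $\Sigma \colonequals W(\sC)$.
On $\sC$ we have $f = q$ and so $W = \alpha q$.
If $q(c) = r^2 \neq 0$, then $c \in \sC$ exactly when $c/r$ is an eigenvector with eigenvalue $r^{2-p}$.
Thus
\begin{equation}
\label{eq:Sigma}
\Sigma = \{0\} \cup \{\alpha r^2: r \neq 0 \text{ and } r^{2-p} \text{ is an eigenvalue of } T\},
\end{equation}
and $\Sigma$ and the set of nonzero eigenvalues determine each other.
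Simple spectrum means that $|\Sigma| \geq m$, where $m \colonequals n$ for odd $p$ and $m \colonequals (n+1)/2$ for even $p$.

We will use B\'ezout's theorem in the following form.
The irreducible components $Z$ of a subset of $\PP^d$ cut out by equations of degree at most $e$ satisfy
\begin{equation}
\label{eq:bezout}
\sum_Z e^{\dim Z}\deg Z \leq e^d.
\end{equation}
Indeed, imposing one more equation either keeps a component or replaces it by components of one dimension less and total degree at most $e$ times as large.

\begin{proposition}
\label{prop:simple}
If $T$ has simple spectrum, then $T$ is nonsingular, $|\sC| = n$, and $(\nabla W)$ is the ideal of all polynomials vanishing on $\sC$.
The fibers of $W$ on $\sC$ are single points for odd $p$ and sets $\{\pm c\}$ for even $p$.
Tensors with simple spectrum form a nonempty Zariski open set.
\end{proposition}
\begin{proof}
Apply \eqref{eq:bezout} to $\{Tx^{p-1} = x_0^{p-2}x\} \subset \PP^N$, so that the right side is $n$.
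The function $W$ is constant on each component of $\sC$.
Each value in $\Sigma$ contributes at least $1$ to the sum, and for even $p$ each nonzero value contributes at least $2$, since $\sC = -\sC$.
A component of positive dimension contributes at least $p - 1$, which exceeds these lower bounds.
The lower bounds already add up to $n$.
So the fibers are as stated and there are no points with $x_0 = 0$, which means that $T$ is nonsingular.
The ideal $(\nabla W)$ has codimension $n = |\sC|$ by Proposition~\ref{prop:basis}, so it is radical.

The reduction in Proposition~\ref{prop:basis} works with the same monomials, and with coefficients regular in $T$, on a Zariski neighborhood of any nonsingular tensor.
So the characteristic polynomial of $W$ on $\CC[x]/(\nabla W)$, whose set of roots is $\Sigma$, is regular on the nonsingular locus.
Hence $|\Sigma| \geq m$ is an open condition.

For $f = \sum_a x_a^p$ there are $n$ nondegenerate critical points, which move holomorphically with $T$.
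The gradient in $T$ of the critical value at $c$ is $-c^{\otimes p}/p$.
If nonzero $c, \tilde c \in \sC$ have $c^{\otimes p} = \tilde c^{\otimes p}$, then $\tilde c = \zeta c$ with $\zeta^p = \zeta^{p-2} = 1$.
So there are $m$ distinct gradients, and some nearby tensor has $m$ distinct critical values.
\end{proof}

\section{Irreducibility}
\label{sec:irreducible}

We treat a single tensor and a one-parameter family at the same time.
Let $Y$ be either a point or a smooth irreducible affine curve with an \'etale coordinate $\tau$, and suppose given a regular map from $Y$ to the nonsingular complex tensors.
We view it as one nonsingular tensor $T$ over $\FF = \CC(Y)$.
Put $\delta \colonequals s\partial_\tau - \partial_\tau W$, with $\delta \colonequals 0$ if $Y$ is a point.
This operator commutes with the $D_a$, so it acts on $G$.
It raises weights by at most $p$, and $\sE(\delta\xi) = s\partial_\tau\sE(\xi)$.

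\begin{definition}
An $\FF(s)$-subspace of $\Gb$ is \emph{stable} if $\theta$ and $\delta$ preserve it.
It is \emph{irreducible} if it is minimal among nonzero stable subspaces.
Write $V$ for the smallest stable subspace containing $1$.
\end{definition}

The one deep result that we use comes from Hodge theory.

\begin{theorem}[Saito, Deligne]
\label{thm:hodge}
Let $\pi: \sX \to B$ be a projective morphism of smooth complex algebraic varieties, and give $\sO_{\sX}$ its trivial filtration.
Then the filtered $\sD$-module direct image $\pi_+\sO_{\sX}$ is strict.
Each of its cohomology modules is, as a filtered $\sD$-module, a finite direct sum of modules that are simple as $\sD$-modules.
\end{theorem}
\noindent
Here is how this form follows from the usual statements.
By \cite[Th\'eor\`eme 5.3.1]{Sai88}, the direct image is strict and its cohomology modules are polarizable pure Hodge modules.
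These are direct sums of Hodge modules with strict support, which are equivalent to generically defined polarizable variations of Hodge structure $\mathbb{V}$ \cite[Theorem 3.21]{Sai90}.
The local system $\mathbb{V}_{\CC}$ is semisimple, and the algebra $A$ of flat endomorphisms has a Hodge structure for which $A \otimes \mathbb{V} \to \mathbb{V}$ is a morphism \cite[1.11--1.13]{Del87}.
This morphism extends to the Hodge module, so $A^{0,0}$ preserves its filtration.
A grading of a semisimple complex algebra is inner, so $A^{0,0}$ contains a complete set of primitive orthogonal idempotents of $A_{\CC}$.

\begin{proposition}
\label{prop:irreducible}
The subspace $V$ is irreducible.
\end{proposition}
\begin{proof}
It suffices to write $\Gb$ as a direct sum of irreducible subspaces whose projections have no pole at $s = 0$.
Indeed, Proposition~\ref{prop:weights} then shows that each projection sends $1$ to a multiple of $1$.
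So $1$ lies in one of the summands, and that summand is $V$.
We obtain the decomposition by comparing $G$ with a Hodge filtration, as Sabbah \cite{Sab08} does for a single tame function.

Let $B \colonequals Y \times \CC$, with $t$ the coordinate on $\CC$, and let $\pi: \sX \to B$ be the projection from
\[ \sX \colonequals \left\{\tfrac{1}{2}x_0^{p-2}q(x) - \tfrac{1}{p}f(x) = tx_0^p\right\} \subset \PP^N \times B. \]
The open set $\sX^\circ = \{x_0 \neq 0\}$ is the graph of $W$ over $\CC^N \times Y$.
Where $x_0 = 0$, the gradient of the equation in $x$ is $-\nabla f/p \neq 0$.
So $\sX$ is smooth over $Y$, and $\pi$ is smooth along the boundary $\sX \setminus \sX^\circ$.
This boundary is the smooth divisor $\{f = 0\} \times \CC$.

Since $B$ is affine, we identify $\sD$-modules with their global sections.
The middle cohomology of $\pi_+\sO_{\sX}$ is
\[ M \colonequals \mathbb{H}^N\big(\sX, (\Omega^\bullet_{\sX/Y}[\partial_t],\ d - \partial_t\,dt\,\wedge)\big). \]
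Up to a shift of index, its filtration is induced by the subcomplexes $F_j$ spanned by the $\Omega^{N-i}_{\sX/Y}\partial_t^l$ with $l \leq j - i$.
The same construction on the affine variety $\sX^\circ$ gives
\[ M^\circ = \sO(Y)[x, \partial_t]\Big/\sum_a \big(\partial_a - (\partial_aW)\partial_t\big)\sO(Y)[x, \partial_t]. \]
Invert the nonzero elements of $\sO(Y)[\partial_t]$ and put $s = \partial_t^{-1}$.
This localization is exact and takes simple modules to simple or zero modules.
It takes $M^\circ$ to $\Gb$, with $t$ acting as $\theta + Ns/2$ and $\partial_\tau$ as $\delta/s$.
The kernel and cokernel of the restriction $M \to M^\circ$ are subquotients of direct images of the structure sheaf of the boundary.
As the boundary is a product with the $t$-line, each of their elements is killed by a power of $\partial_t$.
So $M$ also localizes to $\Gb$, and Theorem~\ref{thm:hodge} decomposes $\Gb$ into irreducible subspaces whose projections preserve the image $\Lambda$ of $F_NM$.

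Elements of $\Lambda$ are classes of polynomials $\sum_{l \leq N} h_l(x)s^{-l}$.
So $s^N\Lambda \subset G$, and the reduction modulo $s$ of such an element is $h_N$.
The complex $F_N/F_{N-1}$ is the Koszul complex $(\Omega^\bullet_{\sX/Y}, -dt\,\wedge)$, which is exact near the boundary.
Its $N$th hypercohomology can therefore be computed on $\sX^\circ$, and it equals $\sO(Y)[x]/(\nabla W)$.
By strictness, $F_NM$ maps onto this group.
Thus $s^N\Lambda$ spans $G/sG$ over $\FF$.
By Nakayama's lemma it generates $G$ over the local ring of $\FF[s]$ at $s = 0$, so the projections have no pole there.
\end{proof}

Irreducibility limits how far a nonzero expectation can vanish.
The argument is the determinant method behind Shidlovskii's lemma in transcendence theory.

\begin{proposition}
\label{prop:order}
If $\xi \in V \cap G$ is nonzero, then $\sE(\xi) \neq 0$.
If moreover $\xi$ is the class of a polynomial of weight at most $pn(n+1)/2$, then $\ord\sE(\xi) \leq n^3$.
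\end{proposition}
\begin{proof}
Apply to $\xi$ all words of length at most $j$ in $\theta$ and $\delta$.
By Proposition~\ref{prop:irreducible}, the span of the results grows strictly with $j$ until it equals $V$.
So $V$ has a basis $\xi_0, \dots, \xi_{r-1}$, with $r \leq n$, in which $\xi_j$ is obtained from a word of length at most $j$.
In particular $\ord\sE(\xi_j) \geq \ord\sE(\xi)$.
Let $\Delta \in \FF[s]$ be a nonzero $r \times r$ minor of the matrix of coordinates of the $\xi_j$.
By Cramer's rule, $\Delta \cdot 1$ is an $\FF[s]$-linear combination of the $\xi_j$.
Since $\sE(1)$ has constant term $1$, this gives $\ord\sE(\xi) \leq \ord\Delta \leq \deg\Delta$.
Under the weight assumption, the coordinates of $\xi_j$ have degree at most $n(n+1)/2 + j$, so
\[ \deg\Delta \leq \frac{n^2(n+1)}{2} + \frac{n(n-1)}{2} \leq n^3. \qedhere \]
\end{proof}

\section{Eigenvalues and finiteness: Proof of Theorem~\ref{thm:main}(a) and (b)}

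Except in the proof of part (b), $Y$ is now a point.
An \emph{operator} is an expression $L = \sum_j a_j(s)\theta^j$ with $a_j \in \CC[s]$, and its \emph{characteristic polynomial} is $\sum_j a_j(0)t^j$.
It acts on $G$, and also on power series, with $\theta$ read as $s^2\partial_s$.
For nonsingular $T$, \eqref{eq:E} and Proposition~\ref{prop:order} show that
\begin{equation}
\label{eq:ann}
L\Zh_T = 0 \iff L1 = 0 \text{ in } G.
\end{equation}

\begin{proposition}
\label{prop:eigenvalues}
If $T$ is nonsingular, then $\Sigma$ is the set of common roots of the characteristic polynomials of the operators annihilating $\Zh_T$.
\end{proposition}
\begin{proof}
If $L1 = 0$, then reduction modulo $s$ gives $\sum_j a_j(0)W^j \in (\nabla W)$.
So the characteristic polynomial vanishes on $\Sigma$.
Conversely, let $\chi$ be the minimal polynomial of $W$ on $G/sG$, whose set of roots is $\Sigma$.
Since $\theta s^l = s^l(\theta + ls)$, the operator $\chi(\theta)$ maps $s^lG$ into $s^{l+1}G$.
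Let $\Gamma \colonequals \sum_j \CC[s]\theta^j1 \subset G$.
By the Artin--Rees lemma, $\Gamma \cap s^lG \subset s\Gamma$ for some $l \geq 1$.
Then $\chi(\theta)^l1 \in s\Gamma$, which gives an annihilating operator with characteristic polynomial $\chi^l$.
\end{proof}

\begin{remark}
In the one-variable example $f = \lambda x^3$, the series $\Zh_T$ is annihilated by $\theta^2 - \frac{1}{6\lambda^2}\theta + \frac{5}{36}s^2$.
The characteristic roots are $0$ and $1/(6\lambda^2)$, as in \eqref{eq:Sigma}.
\end{remark}

Call an operator \emph{small} if $\deg a_j + j \leq n(n+1)/2$ for all $j$.
Let $T$ be nonsingular and $r = \dim V$, so that $1, \theta1, \dots, \theta^{r-1}1$ is a basis of $V$.
Cramer's rule gives an operator $L_T$ of order $r$ with $L_T1 = 0$, whose coefficients are, up to sign, $r \times r$ minors of the matrix of coordinates of $1, \dots, \theta^r1$.
The coordinates of $\theta^j1$ have degree at most $j$, so $L_T$ is small.
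By division with remainder, every operator annihilating $1$ is a left multiple of $L_T$ over $\CC(s)$.

\begin{proposition}
\label{prop:transfer}
Let $T$ be nonsingular and let $T'$ be any tensor cospectral with $T$.
If $L$ is small and $L\Zh_{T'} = 0$, then $L1 = 0$ in $G$.
\end{proposition}
\begin{proof}
The element $L1 \in V \cap G$ has weight at most $pn(n+1)/2$.
By \eqref{eq:agree}, $\sE(L1) = L(\Zh_T - \Zh_{T'})$ has order greater than $n^3$.
Proposition~\ref{prop:order} gives $L1 = 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Proposition~\ref{prop:transfer}, $L_{T'}$ annihilates $1 \in G$ and $L_T$ annihilates $1 \in G'$.
So the two elements have the same annihilator, and $\Sigma = \Sigma'$ by \eqref{eq:ann} and Proposition~\ref{prop:eigenvalues}.
A nonsingular tensor has no zero eigenvalue, so \eqref{eq:Sigma} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
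A cospectrality class is cut out of a space of dimension $d = \binom{N+p-1}{p}$ by equations of degree at most $K$.
By \eqref{eq:bezout} it has at most $K^d$ irreducible components, each invariant under the connected group $SO(N, \CC)$.
Let $Z$ be a component containing a nonsingular tensor.
It suffices to show that $\dim Z \leq \binom{N}{2}$.
For then every nonsingular $SO(N, \CC)$-orbit in $Z$ is open and dense in $Z$, so there is only one.

Suppose that $\dim Z > \binom{N}{2}$.
Then the nonsingular tensors in $Z$ contain a curve $Y$ as in Section~\ref{sec:irreducible} that at some point is not tangent to the orbit through that point.
The orbits have constant dimension, so the same holds at all but finitely many points of $Y$.
Over $\FF = \CC(Y)$, consider
\[ \xi \colonequals \delta1 = \frac{1}{p}\partial_\tau f \in V \cap G. \]
It has weight at most $p$, and $\sE(\xi) = s\partial_\tau\Zh_T$ has order greater than $n^3$ by \eqref{eq:agree}.
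So $\xi = 0$ by Proposition~\ref{prop:order}, and in particular $\partial_\tau f \in (\nabla W)$.
By Proposition~\ref{prop:basis}, $\partial_\tau f = (Ax) \cdot \nabla f$ for a skew-symmetric matrix $A$ over $\FF$.
This says that $Y$ is tangent to the orbits at all but finitely many points, a contradiction.
\end{proof}

\section{Reconstruction of tensors: Proof of Theorem~\ref{thm:main}(c)}

Let $T$ have simple spectrum.
Put $H \colonequals G$ for odd $p$.
For even $p$, the module $G$ is the direct sum of its even and odd parts in $x$, both preserved by $\theta$, and we let $H$ be the even part.
In either case $H$ is spanned by a subset of the $b_j$, and Proposition~\ref{prop:simple} identifies $H/sH$ with the $m$-dimensional space of functions on $\Sigma$.

The functions $1, W, \dots, W^{m-1}$ are a basis of this space.
So the $m \times m$ matrix $X(s)$ of coordinates of $1, \theta1, \dots, \theta^{m-1}1$ in $H$ is invertible at $s = 0$.
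It follows that $V = \CC(s) \otimes H$ and that $L_T = \sum_{j=0}^m a_j\theta^j$, with $a_m = \det X$ and
\begin{equation}
\label{eq:symbol}
\sum_{j=0}^m \frac{a_j(0)}{a_m(0)}t^j = \prod_{w \in \Sigma}(t - w).
\end{equation}

\subsection{Cospectral tensors have simple spectrum}

\begin{proposition}
\label{prop:partner}
If $T$ has simple spectrum and $T'$ is cospectral with $T$, then $T'$ has simple spectrum and $\Sigma' = \Sigma$.
\end{proposition}
\begin{proof}
By part (a), it suffices to show that $T'$ is nonsingular.
Suppose instead that $T'y^{p-1} = 0$ with $y \neq 0$.
Choose $y_\nu \to y$ and $r_\nu \to \infty$ with $|r_\nu^2q(y_\nu)| \to \infty$.
The linear map $S \mapsto Sx^{p-1}$ is onto $\CC^N$ for each $x \neq 0$, so there are tensors $T_\nu \to T'$ with $T_\nu y_\nu^{p-1} = r_\nu^{2-p}y_\nu$.
Then $r_\nu y_\nu$ is a critical point for $T_\nu$, with critical value $\alpha r_\nu^2q(y_\nu)$.
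The variety $\{(S, c): c \neq 0,\ Sc^{p-1} = c\}$ is an affine bundle over $\CC^N \setminus \{0\}$, so it is irreducible, and the pairs in which $S$ has simple spectrum are dense in it.
After a perturbation we thus have tensors $T_\nu \to T'$ with simple spectrum whose largest critical values tend to infinity in modulus.
We show that this is impossible.

Write $L_{T_\nu} = \sum_j a_{\nu,j}\theta^j$.
Small operators form a finite-dimensional space, so along a subsequence suitable scalar multiples of the $L_{T_\nu}$ converge to a nonzero small operator $L$ of order at most $m$.
Passing to the limit in each coefficient gives $L\Zh_{T'} = 0$.
By Proposition~\ref{prop:transfer}, $L$ is a rational function times $L_T$.
Choose $\epsilon > 0$ so that $a_m$ has no zero in $|s| \leq \epsilon$ and the leading coefficient of $L$ has no zero on $|s| = \epsilon$.
Then
\begin{equation}
\label{eq:circle}
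a_{\nu,j}/a_{\nu,m} \to a_j/a_m \quad \text{uniformly on } |s| = \epsilon.
\end{equation}

We must rule out zeros of $a_{\nu,m}$ inside the circle.
Let $\Theta_H$ be the block of \eqref{eq:Theta} belonging to $H$.
The matrix $X^{-1}(s^2\partial_sX + \Theta_HX)$ is the companion matrix of $L_T$, and taking its trace gives
\[ -\frac{a_{m-1}}{s^2a_m} = \frac{\partial_sa_m}{a_m} + \frac{\Tr\,\Theta_H}{s^2}. \]
The diagonal entries of $Q$ are constant in $s$, since $p\deg Q_{jj} \leq 2$.
So the last term has a residue at $0$ that depends only on $p$ and $N$.
The same identity holds for each $T_\nu$.
Integrating around the circle and using \eqref{eq:circle}, we find that for large $\nu$ the polynomial $a_{\nu,m}$ has as many zeros in the disc as $a_m$, namely none.
By the maximum principle, \eqref{eq:circle} then holds at $s = 0$ as well.
By \eqref{eq:symbol}, the critical values for $T_\nu$ converge to those for $T$, a contradiction.
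\end{proof}

\subsection{Recovering the eigenvectors}

For even $p$, critical values determine critical points only up to sign, and we will first recover the matrices $cc^\top$.
The next proposition extracts a linear map from these.

\begin{proposition}
\label{prop:veronese}
Let $T$ have simple spectrum, with $p$ even and $(p, N) \neq (4, 2)$.
Let $\Phi(x)$ be a symmetric $N \times N$ matrix of quadratic forms whose entries on and above the diagonal are linearly independent.
If $\Phi(c)$ has rank at most one for all $c \in \sC$, then $\Phi(x) = (Ux)(Ux)^\top$ for a constant matrix $U$.
\end{proposition}
\begin{proof}
We first show that $\Phi(x)$ has rank at most one for all $x$.
Its $2 \times 2$ minors are quartic forms vanishing on $\sC$.
If $p \geq 6$, they are zero by Propositions~\ref{prop:basis} and~\ref{prop:simple}.

Let $p = 4$ and $N \geq 3$.
It suffices to show that $\adj S = 0$ whenever $S = P^\top\Phi P$ for a constant $N \times 3$ matrix $P$ of rank three.
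The six entries of such an $S$ are again linearly independent.
The same two propositions give $\adj S(x) = B(x, \nabla f(x))$ for an alternating bilinear map $B$ with values in $3 \times 3$ matrices.
Let $\ell$ be a linear functional on these matrices with $\ell(I_3) = 0$, and write $\ell(S(x)B(x, y)) = u(x) \cdot y$ with $u$ cubic.
Since $S\adj S$ is scalar, $u \cdot \nabla f = 0$, so $u = A\nabla f$ with $A$ constant and skew-symmetric by \eqref{eq:koszul}.
Since $B$ is alternating, $0 = u \cdot x = -(Ax) \cdot \nabla f$, so $A = 0$ by \eqref{eq:koszul} again.
Thus $S(x)B(x, y)$ is scalar for all $x$ and $y$, and by antisymmetry so is $S(y)B(x, y)$.

Suppose that $\adj S \neq 0$, so that $B(x, y) \neq 0$ for generic $(x, y)$.
If $\det S \neq 0$, then $S(x)$ and $S(y)$ are generically both proportional to $B(x, y)^{-1}$, so $S$ is a multiple of a constant matrix.
If $\det S = 0$, then $S$ has generic rank two and both scalar matrices vanish.
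The kernels of $S(x)$ and $S(y)$ are then generically both the image of $B(x, y)$, so $S$ kills a constant nonzero vector.
Either conclusion contradicts linear independence.

By unique factorization, a symmetric polynomial matrix of rank one is $h\,vv^\top$, with $h$ and the entries of $v$ polynomial.
Here either $h$ is quadratic and $v$ is constant, which contradicts linear independence, or $h$ is constant and $v$ is linear.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $T'$ be cospectral with $T$.
By Proposition~\ref{prop:partner} it has simple spectrum and $\Sigma' = \Sigma$.
By the proof of part (a), the same operators annihilate $1 \in G'$ and $1 \in G$.
So $(\theta')^j1 \mapsto \theta^j1$ defines a map $\Psi: V' \to V$ with $\Psi\theta' = \theta\Psi$.
For even $p$, extend it by zero on the odd part.
Its matrix has no pole at $s = 0$, because $X'(0)$ is invertible.
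Modulo $s$ it sends $(W')^j$ to $W^j$, so it induces the identity on functions on $\Sigma$.

Let $e = 1$ for odd $p$ and $e = 2$ for even $p$.
By Proposition~\ref{prop:weights}, $\Psi$ sends each form $h$ of degree $e$ to the class of a polynomial $\tilde h(x)$ of degree at most $e$, which is even if $p$ is even.
Hence
\[ \tilde h(c) = h(c') \quad \text{whenever } c \in \sC,\ c' \in \sC',\ W(c) = W'(c'). \]
Taking $c = c' = 0$ shows that $\tilde h$ is a form of degree $e$.

Assume for now that $(p, N) \neq (4, 2)$.
For odd $p$, the forms $h = x_a$ give a matrix $U$ with $Uc = c'$.
For even $p$, the forms $h = x_ax_b$ give a symmetric matrix $\Phi$ of quadratic forms with $\Phi(c) = c'c'^\top$.
Its entries are linearly independent, since no nonzero quadratic form vanishes on $\sC'$.
Proposition~\ref{prop:veronese} then gives $U$ with $Uc = \pm c'$.
In both cases, for every $c \in \sC$ we have $Uc \in \sC'$ and
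\[ \alpha q(Uc) = W'(Uc) = W(c) = \alpha q(c). \]
No nonzero form of degree less than $p$ vanishes on $\sC$.
Applied to $q(Ux) - q(x)$, this shows that $U \in O(N, \CC)$.
Applied to the entries of $U^\top T'(Ux)^{p-1} - Tx^{p-1}$, it shows that they are all zero.
Taking the dot product with $x$ gives $f'(Ux) = f(x)$, as required.

It remains to treat $(p, N) = (4, 2)$, which we do by hand.
On the complex circle $q = 1$, put $w = (x_1 + ix_2)^2$ and write
\[ f = a + b_+w + b_-w^{-1} + c_+w^2 + c_-w^{-2}. \]
Set $B = b_+b_-$, $C = c_+c_-$, and $E = b_+^2c_- + b_-^2c_+$.
Simple spectrum gives four distinct critical values on $\CC \setminus \{0\}$.
So $C \neq 0$ and $(b_+, b_-) \neq (0, 0)$, and therefore $BC \neq 0$ or $E \neq 0$.
In polar coordinates, the first six Gaussian moments of $f$ give $a$ and the constant terms of $(f - a)^k$ for $2 \leq k \leq 6$.
These constant terms are
\begin{gather*}
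2(B + C), \qquad 3E, \qquad 6(B + C)^2 + 12BC, \qquad 10E(2B + 3C), \\
20(B^3 + C^3) + 180BC(B + C) + 15E^2 - 30B^2C.
\end{gather*}
They determine $B + C$, $E$, $BC$, $EB$, and $B^2C$, and hence $B$ and $C$.
The group $O(2, \CC)$ acts by rescaling and inverting $w$.
After rescaling so that $c_+ = c_-$ is a fixed square root of $C$, we know $(b_+ \pm b_-)^2$.
This determines $(b_+, b_-)$ up to exchange and a common sign, and these are realized by $w \mapsto 1/w$ and $w \mapsto -w$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:field}]
By the complex form of part (c), an invariant polynomial is constant on the fibers of $(\sI_1, \dots, \sI_K)$ within a nonempty Zariski open set.
In characteristic zero, such a function is a rational function of the components of the map (see \cite[Lemma 2.1]{PV94}).
\end{proof}

\section{Construction of examples: Proof of Proposition~\ref{prop:sharp}}

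By \eqref{eq:Z}, it is enough to give forms whose values at $g$ have the same law.
We write $\|f\|$ for the Frobenius norm of the symmetric tensor of a form.
This norm is orthogonally invariant, and distinct monomials are orthogonal for it.
For $k \geq 3$, let
\[ \rho \colonequals x_1^2 + x_2^2, \qquad u_{k,0} \colonequals \Re\,(x_1 + ix_2)^k, \qquad u_{k,1} \colonequals \rho\,\Re\,(x_1 + ix_2)^{k-2}. \]
Given $\rho$, both $u_{k,0}(g)$ and $u_{k,1}(g)$ are distributed as $\rho^{k/2}$ times the cosine of a uniform angle.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For (a), take $a > 0$ and $f_\epsilon \colonequals (u_{3,\epsilon} - x_3^3)^2 + a^2\rho^2q + q^3$ for $\epsilon \in \{0, 1\}$.
These have the same law.
Their eigenvalues are their critical values on the complex sphere $q = 1$, where
\[ f_\epsilon - 1 = h_+h_-, \qquad h_\pm \colonequals u_{3,\epsilon} - x_3^3 \pm ia\rho. \]
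For $\epsilon = 0$, both factors vanish at a point with $x_1 - ix_2 = 0$, $(x_1 + ix_2)^3 = 2$, and $x_3 = 1$.
So $1$ is an eigenvalue.
For $\epsilon = 1$ we have $u_{3,1} = \rho x_1$, and $h_\pm = 0$ forces $\rho \neq 0$.
The two zero sets are then the disjoint level sets $x_1 - x_3^3/\rho = \mp ia$, which are regular for all but finitely many $a$.
For such $a$, the number $1$ is not an eigenvalue.

For (b), take
\[ f_t \colonequals x_4^{p-3}\left(x_1(x_4^2 + x_5^2\cos 2t) + x_2x_5^2\sin 2t + 2x_3x_4x_5\sin t\right), \qquad 0 \leq t \leq \pi/2. \]
Given $g_4$ and $g_5$, the variable $f_t(g)$ is a centered Gaussian of variance $g_4^{2p-6}(g_4^2 + g_5^2)^2$, whatever $t$ is.
But $\|f_t\|^2 = c + c'\sin^2 t$ with $c' > 0$, so no two of these forms are equivalent.

For (c), take $f_\epsilon \colonequals \sum_j 2^ju_{p,\epsilon_j}(x_{2j-1}, x_{2j})$ for $\epsilon \in \{0, 1\}^{\lfloor N/2 \rfloor}$, adding $x_N^p$ if $N$ is odd.
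These have the same law.
They are nonsingular because $u_{p,0}$ and $u_{p,1}$ have no repeated linear factor.
The form $u_{p,0}$ is harmonic and $u_{p,1}$ is not, so the Laplacian of $f_\epsilon$ has squared norm $c + c'\sum_j 4^j\epsilon_j$ with $c' > 0$.
This invariant distinguishes all the $\epsilon$.
\end{proof}

\section{The signed spectral density: Proof of Theorem~\ref{thm:signed}}
\label{sec:signed}

\begin{proof}[Proof of Theorem~\ref{thm:signed}]
Since $R_T(\bar z) = \overline{R_T(z)}$, we work in the lower half-plane and write $1/z = it$ with $\Re t > 0$.
Rescaling the integral in \eqref{eq:Z} gives
\[ Z_T(z) = \mu^{N/2}J(\mu), \qquad \mu \colonequals t^{-2/p}, \qquad J(\mu) \colonequals (2\pi)^{-N/2}\int_{\RR^N} e^{if(x)/p - \mu q(x)/2}\,dx. \]
The function $J$ is analytic for $\Re\mu > 0$.
So $Z_T$ continues analytically to $|\arg t| < p\pi/4$, which reaches beyond both real half-axes in $z$.

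We first examine $z \to 0$.
Insert the monomials $b_j$ into the integral defining $J$.
Integration by parts, with the same reduction as in Proposition~\ref{prop:basis}, shows that these $n$ integrals satisfy a first-order linear system $\partial_\mu \mathbf{J} = A(\mu)\mathbf{J}$ with $A$ polynomial.
So $J$ extends to an entire function.
If it vanishes to order $j_0 \geq 0$ at $\mu = 0$, then \eqref{eq:Z} gives
\[ R_T(z) = -\frac{2}{Nz}\,\frac{\mu\,\partial_\mu J(\mu)}{J(\mu)} = -\frac{2j_0}{Nz} + O(|z|^{2/p-1}). \]

Next we examine $z \to \infty$.
With $\omega = \mu/|\mu|$, we have
\[ Z_T(z) = \left(\frac{\omega}{2\pi}\right)^{N/2}\int_{\RR^N} e^{i|t|f(x)/p - \omega q(x)/2}\,dx. \]
Taylor's formula for $e^{i|t|f/p}$ shows that $Z_T$ is asymptotic to its formal series as $t \to 0$, uniformly for $|\arg t| \leq 2\pi/3$.
By Cauchy's estimates, \eqref{eq:RT} is a uniform asymptotic expansion in the closed lower half-plane.
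Also $Z_T \to 1$ there, and since $J$ is entire, $Z_T$ has finitely many zeros in that closed half-plane.

Let $\nu$ have mass $-2j_0/N$ at the origin and, for each zero $z_0 \neq 0$ of order $j$, mass $-pj/N$ at each point of $\{z_0, \bar z_0\}$.
Then $\widetilde R(z) \colonequals R_T(z) - \int (z - \zeta)^{-1}d\nu(\zeta)$ is analytic off $\RR$ and continuous up to $\RR \setminus \{0\}$ from each side.
It is $O(|z|^{2/p-1})$ at $0$ and $O(1/|z|)$ at infinity.
Cauchy's formula in the two half-planes shows that $\widetilde R$ is the Stieltjes transform of the density $\varrho(x) \colonequals \frac{1}{\pi}\Im\widetilde R(x - i0)$.
This density decays faster than any power, because the asymptotic series of $\widetilde R$ has real coefficients.
Put $\gamma_T \colonequals \nu + \varrho(x)\,dx$.
Expanding its transform along the imaginary axis and comparing with \eqref{eq:RT} identifies its moments.
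It is unique because a finite measure is determined by the values of its Cauchy transform almost everywhere.

For the last claim we use the cubic tensors of \cite{JKM26}, whose forms are
\[ x_1 \cdot \frac{x_2^2 + \dots + x_N^2}{N - 1} - \frac{x_1^3}{10}. \]
As $N \to \infty$, their values at $g$ converge in law to $g_1 - g_1^3/10$.
This symmetric variable has a density that is bounded near $0$ and unbounded near the two critical values of $x - x^3/10$.
Suppose its characteristic function $\phi$ were nonnegative.
The integral $\frac{1}{2\pi}\int\phi(t)e^{-\epsilon t^2}dt$ is the value at $0$ of a Gaussian smoothing of the density, so it stays bounded as $\epsilon \to 0$.
Then $\phi$ would be integrable and the density would be bounded.
So $\phi(t_0) < 0$ for some $t_0$.

For large $N$, the characteristic function of $f(g)$ is therefore negative at $t_0$ for the tensor above and for all nonsingular tensors near it.
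It is real because $p = 3$ is odd, so it has a zero.
Thus $Z_T$ vanishes at a nonzero imaginary point, where $R_T$ has a pole and $\gamma_T$ has an atom.
\end{proof}

\end{document}
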